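# How Many Samples Does Distributed Adaptive Signal Fusion Need? Sharp Batch-Size Thresholds and an Exact Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Distributed Adaptive Signal Fusion (DASF) algorithm lets a sensor network compute a spatial filter by exchanging a few compressed channels. Its guarantees assume exact signal statistics, although each iteration sees only a fresh batch of $N$ samples. We determine how large $N$ must be for Gaussian Wiener filtering on connected networks. Let $\kappa$ be the condition number of the node-wise whitened signals, and $u$ the smallest utility of a node. At fixed dimensions, the steady-state error is small when $N\gg\kappa$, also with convex non-smooth regularizers. Without a regularizer, it matches that of a fusion center using the same batch size when $Nu\gg\kappa$. Both thresholds are sharp in the worst case. The reason is that each iteration is a Gibbs sampling step for the law of the centralized estimator, but with a Jacobian missing. We remove this defect by transmitting twice as many channels. The resulting filter converges in distribution to exactly the centralized estimator, for any conditioning and topology, as soon as $N$ is at least the number of sensors.

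## I. Introduction

A wireless sensor network that sends all its signals to a fusion center spends much of its energy on communication. The DANSE algorithm [5] and the more general DASF framework [2], [3] avoid this by letting each node compress its signals with its current filter. The nodes take turns solving a small version of the filtering problem, each time on a new batch of samples. Hovine and Bertrand [1] extended the framework to non-smooth costs (NS-DASF), so that nodes can be selected while the filter is computed.

The convergence results of [1], [3], [4] replace every sample average by an expectation, and [1] explicitly leaves finite batches outside its analysis. Recent Wiener filtering algorithms [6], [7] are also proved optimal for exact covariance matrices. For a fusion center, the effect of a finite batch has been known exactly since the work of Reed, Mallett and Brennan [8]: with $M$ sensors the relative loss is about $M/N$, whatever the covariance matrix. To our knowledge, no counterpart is known for DASF. The difficulty is that estimation errors enter the compression matrices, and so decide which data the next node will see. Steady-state analyses of decentralized stochastic gradient methods, such as [9], concern distributed samples and involve no such feedback.

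We make three contributions. First, we prove that NS-DASF with finite batches converges geometrically to an error floor of order $\kappa/N$, and we show that this floor is attained. A single nearly useless node can thus multiply the loss by $\kappa$. Second, we prove that DASF has the loss of the fusion center, up to a factor $1+o(1)$, when $Nu\gg\kappa$, and that this threshold cannot be lowered. Third, we introduce *twin DASF*, whose steady-state law is exactly that of the centralized filter for all $N\ge M$.

Several ingredients are borrowed. The law of a Gaussian regression estimate is classical [10], as is the kinship between Gauss–Seidel iterations and Gibbs sampling [11]. The Jacobian required by multiplicative sampling moves appears in [12]. Moving one replica along directions supplied by another is an idea from ensemble sampling [13]. Lemma 3 is modelled on the entropy inequalities of [14], [15]. The new step is the identification of finite-batch DASF with a sampler for the centralized estimator, together with the thresholds and the algorithm that follow from it.

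Section II states the problem and Section III describes the algorithms. Section IV proves the upper bounds and states the main theorem. Section V presents the networks that attain the bounds, and Section VI concludes.

## II. Problem Statement

A connected network has $K\ge2$ nodes. Node $k$ observes $y_k\in\mathbb R^{M_k}$, and $y\in\mathbb R^M$ stacks these signals. A filter $X\in\mathbb R^{M\times Q}$, with blocks $X_k$, estimates a target $d\in\mathbb R^Q$ available at the updating node. We assume $M_k\ge Q$. Let $R=\mathbb E\,yy^T$, let $X^\star$ be the Wiener filter, and let $\Sigma$ be its error covariance. The error covariance of $X$ is

$$\Phi(X)=\Sigma+(X-X^\star)^TR(X-X^\star).$$

The network minimizes

$$L(X)=\operatorname{tr}\Phi(X)+g(X),\qquad g(X)=\sum_k g_k(X_k),$$

where each $g_k$ is non-negative, closed, convex and proper. This includes the sensor and node selection penalties of [1]. We write $L^\star=\min L$, and speak of DASF when $g=0$. In that case accuracy is measured by the *loss*

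$$\ell(X)=1-\tfrac1Q\operatorname{tr}\big(\Sigma\,\Phi(X)^{-1}\big)\in[0,1).$$

For $Q=1$, this is the fraction of the mean squared error that could have been avoided.

Two parameters govern our results.

- The *condition number* $\kappa\ge1$ is the smallest number with $D\preceq\kappa R$, where $D=\operatorname{BlkDiag}(R_{11},\dots,R_{KK})$.
- The *utility* $u\in[0,1)$ is the largest number with $\Sigma\preceq(1-u)\Sigma_{-k}$ for all $k$, where $\Sigma_{-k}$ is the optimal error covariance without node $k$. It normalizes the utility used in sensor selection [16].

**Assumption 1 (Signals).** The pair $(y,d)$ is zero-mean Gaussian with non-singular covariance. Each iteration uses $N$ new independent samples.

**Assumption 2 (Schedule).** The updating node is uniformly distributed. The spanning tree is drawn from a fixed, possibly degenerate, distribution depending on that node. These choices are independent across iterations and independent of everything else.

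**Assumption 3 (Initialization).** The filter $X^0$ is independent of the signals, has a bounded density, and satisfies $\mathbb E L(X^0)<\infty$.

We write $\ell^i=\mathbb E\,\ell(X^i)$. A bound on the *steady-state loss* is a bound on every limit point of $\frac1n\sum_{i<n}\ell^i$. The positive constants $c$ and $C$ depend only on $Q$ and may change from line to line.

## III. The Algorithms

### A. NS-DASF with Finite Batches

Removing the updating node $q$ splits the spanning tree into branches. For a branch $\mathcal B$, let $X_{\mathcal B}$ and $y_{\mathcal B}$ stack the filters and the $M_{\mathcal B}$ signals of its nodes. Node $q$ receives $N$ samples of each sum $X_{\mathcal B}^Ty_{\mathcal B}$. It then minimizes the sample version of $L$ over

$$\mathcal S_q(X)=\{X':\ X'_q\text{ arbitrary},\ X'_{\mathcal B}=X_{\mathcal B}G_{\mathcal B}\text{ with }G_{\mathcal B}\in\mathbb R^{Q\times Q}\text{ for every }\mathcal B\}.$$

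The matrices $G_{\mathcal B}$ are sent back, and the minimizer becomes the next iterate. This is the algorithm of [1]. The local problem has $M_q$ inputs plus $Q$ for each branch. We denote the largest such number by $p\le M$, and assume $N\ge p$.

### B. Twin DASF

Let $g=0$. The network keeps two filters $X$ and $Z$, initialized independently with the same law. At each iteration, a fair coin selects one of them, say $X$, for the following update.

*(i) Data aggregation.* Each branch delivers $N$ samples of $Z_{\mathcal B}^Ty_{\mathcal B}$ and of $X_{\mathcal B}^Ty_{\mathcal B}$. Every link carries $2Q$ channels.

*(ii) Local solution.* Node $q$ regresses the error $d-X^Ty$ on $y_q$ and the signals $Z_{\mathcal B}^Ty_{\mathcal B}$ by least squares. Let $\Delta_q$ and $G_{\mathcal B}$ be the coefficients.

*(iii) Parameters update.* Set $X_q\leftarrow X_q+\Delta_q$ and $X_{\mathcal B}\leftarrow X_{\mathcal B}+Z_{\mathcal B}G_{\mathcal B}$.

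Thus $X$ is optimized over $X+\mathcal S_q(Z)$. If $Z=X$, this is a DASF update.

**Remark 1.** With exact statistics, both algorithms multiply $X-X^\star$ by an $R$-orthogonal projector. The projector is evaluated at $X$ in DASF, and at $Z$ in twin DASF. If $u>0$, the blocks of $X^\star$ have full column rank, so it is continuous at $X^\star$. The two updates therefore have the same linearization at the optimum.

## IV. Convergence and Steady-State Accuracy

### A. Relationship between Local and Global Estimators

**Lemma 1 (Law of a local solution).** Let $\mathcal A=X^\circ+\{VG:G\in\mathbb R^{m\times Q}\}$, where $V$ has rank $m\le N$. The minimizer of the sample mean squared error over $\mathcal A$ has a density on $\mathcal A$ proportional to

$$\det\Phi(X)^{-(N+Q)/2}.\tag{1}$$

*Proof.* We may assume that $V^TRV=I$ and that $X^\circ$ minimizes $\operatorname{tr}\Phi$ over $\mathcal A$. Then $V^Ty$ is standard Gaussian and independent of $d-X^{\circ T}y$. Moreover, $\Phi(X^\circ+VG)=\Phi^\circ+G^TG$, where $\Phi^\circ=\Phi(X^\circ)$.

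The Gram matrix $W$ of the samples of $V^Ty$ has density proportional to $\det W^{(N-m-1)/2}e^{-\operatorname{tr}W/2}$. Given $W$, the estimate $G$ has density proportional to

$$\det W^{Q/2}\exp\big(-\tfrac12\operatorname{tr}WG(\Phi^\circ)^{-1}G^T\big).$$

Integrating over $W$ gives $\det(I+G(\Phi^\circ)^{-1}G^T)^{-(N+Q)/2}$, which is proportional to (1). ∎

The point is that the exponent in (1) does not depend on $m$. For $N\ge M$, taking $m=M$ shows that the filter of the fusion center has the law $\pi$ with density proportional to (1) on $\mathbb R^{M\times Q}$. Every local solution is a draw from the restriction of this one density.

### B. Notation and Proof Outline

Let $\mu^i$ be the law of $X^i$. Write $H(\mu)$ for the relative entropy of $\mu$ with respect to $\pi$. Write $H_q(\mu)$ for the $\mu$-average of the relative entropy between the two conditional laws of $X_q$ given the other blocks $X_{-q}$. By Assumption 3, $H^0=H(\mu^0)$ is finite. When $g=0$, the algorithms commute with invertible transformations of $d$, so we may take $\Sigma=I$.

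It is convenient to draw, given $X$, a $Q\times Q$ Wishart matrix $\Omega$ with $N+Q$ degrees of freedom and scale $\Phi(X)^{-1}$. For $U=(X-X^\star)\Omega^{1/2}$ and any law of $X$,

$$\mathbb E\langle U,RU\rangle=Q(N+Q)\,\mathbb E\,\ell(X).\tag{2}$$

Under $\pi$, the joint density is proportional to $\det\Omega^{(N-1)/2}e^{-\operatorname{tr}(\Omega\Phi(X))/2}$. Given $\Omega$, the columns of $U$ are then independent with law $\mathcal N(0,R^{-1})$. Hence the loss of the fusion center is

$$\ell_c=\frac{M}{N+Q}.$$

We first bound the error floor by a direct descent argument. We then show that a DASF iteration both dissipates and produces relative entropy. The dissipation controls the distance from $\ell^i$ to $\ell_c$, and the production is controlled by the utility. Twin DASF produces no entropy.

### C. Convergence with Non-Smooth Terms

**Proposition 1.** If $N\ge C\kappa Kp$, then NS-DASF satisfies

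$$\mathbb EL(X^i)-L^\star\le\Big(1-\frac1{2\kappa K}\Big)^i\big(\mathbb EL(X^0)-L^\star\big)+\frac{C\kappa Kp}{N}L^\star.\tag{3}$$

*Proof.* Let $m_q(X)$ be the minimum of $L$ over $\mathcal S_q(X)$. We begin with a standard estimate for block descent [17]. Let $X+\Delta$ minimize $L$, and let $f=\operatorname{tr}\Phi$. Adding $\Delta_q/\kappa$ to block $q$ gives a point of $\mathcal S_q(X)$. By convexity of the $g_k$ and $D\preceq\kappa R$,

$$\sum_q\big(m_q(X)-L(X)\big)\le\frac{\langle\nabla f(X),\Delta\rangle+\langle\Delta,R\Delta\rangle+g(X+\Delta)-g(X)}{\kappa}=\frac{L^\star-L(X)}\kappa .\tag{4}$$

Next, use coordinates on $\mathcal S_q(X)$ in which the local input $\tilde y$ is white. Let $\bar X$ and $\bar X+\Delta$ now be the exact and the sample minimizer, and put $e=d-\bar X^Ty$. Let $\hat R$ be the sample covariance of $\tilde y$, with smallest eigenvalue $\lambda$. Let $\xi$ be the sample mean of $\tilde ye^T$ minus its expectation.

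Monotonicity of the subdifferential gives $\langle\Delta,\hat R\Delta\rangle\le\langle\xi,\Delta\rangle$, so $\|\Delta\|\le\|\xi\|/\lambda$. Since the sample cost does not increase from $\bar X$ to $\bar X+\Delta$,

$$L(\bar X+\Delta)-L(\bar X)\le2\langle\xi,\Delta\rangle+\langle\Delta,(I-\hat R)\Delta\rangle\le\|\xi\|^2(2\lambda^{-1}+\lambda^{-2}).$$

The fourth-moment inequality for independent sums gives $\mathbb E\|\xi\|^4\le C(pf(\bar X)/N)^2$. For $N\ge2p+10$ and $t\ge1$, we have $\mathbb P(\lambda^{-1/2}\ge6t)\le t^{-10}$ by [18, Prop. A.3]. Hence $\mathbb E\lambda^{-4}\le C$.

Cauchy–Schwarz and $g\ge0$ now show that the expected new cost is at most $(1+Cp/N)\,m_q(X)$. Combining this with (4) and iterating proves (3). ∎

### D. Entropy Balance of DASF

Let $g=0$ and $N\ge M$. For a given state $X$, updating node and tree, define

$$\mathcal E(X)=\log\mathbb E\,w-\mathbb E\log w,\qquad w=\prod_{\mathcal B}|\det G_{\mathcal B}|^{M_{\mathcal B}-Q},$$

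where the expectations are over the batch.

**Lemma 2 (Entropy balance).**

$$H(\mu^{i+1})\le H(\mu^i)-\frac1K\sum_qH_q(\mu^i)+\mathbb E\,\mathcal E(X^i).$$

*Proof.* Fix the node $q$ and the tree. For almost every $X$, we can write

$$X_{\mathcal B}=\begin{bmatrix}I\\J_{\mathcal B}\end{bmatrix}F_{\mathcal B},\qquad dX_{\mathcal B}=|\det F_{\mathcal B}|^{M_{\mathcal B}-Q}\,dF_{\mathcal B}\,dJ_{\mathcal B},$$

with $F_{\mathcal B}$ invertible. The collection $J=(J_{\mathcal B})$ determines $\mathcal S_q(X)$, on which $X_q$ and the $F_{\mathcal B}$ are linear coordinates. The density of $\pi(\cdot\mid J)$ is therefore proportional to (1) multiplied by $w$.

The update preserves $J$ and, by Lemma 1, draws from (1) without the factor $w$. The relative entropy of this draw with respect to $\pi(\cdot\mid J)$ is $\mathcal E(X)$. By the chain rule, the update replaces the conditional relative entropy given $J$ by $\mathbb E\,\mathcal E(X^i)$. The replaced term is at least $H_q(\mu^i)$, since $J$ is a function of $X_{-q}$. Averaging over the node and the tree, and using the convexity of $H$, completes the proof. ∎

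**Lemma 3 (Dissipation).** For every law $\mu$ with $H(\mu)<\infty$,

$$\Big(\sqrt{\mathbb E_\mu\ell}-\sqrt{\ell_c}\Big)^2\le\frac{2\kappa}{Q(N+Q)}\sum_qH_q(\mu).$$

*Proof.* A change of basis at each node gives $D=I$. Adjoin $\Omega$ to both $\mu$ and $\pi$, and put $V_q=(RU)_q$. Under $\pi$, the matrix $V_q$ is standard Gaussian given $(X_{-q},\Omega)$. The law of $\Omega$ given $X$ is the same under both measures. The chain rule thus bounds the conditional relative entropy of $V_q$ given $(X_{-q},\Omega)$ by $H_q(\mu)$.

Talagrand's inequality [19] bounds the squared 2-Wasserstein distance to a standard Gaussian by twice the relative entropy. Under $\mu$, we can therefore couple $V_q$ with a standard Gaussian $V_q^\circ$, independent of $(X_{-q},\Omega)$, so that $\mathbb E\|V_q-V_q^\circ\|^2\le2H_q(\mu)$. Since $U_q-V_q$ is a function of $(X_{-q},\Omega)$,

$$\mathbb E\langle U_q,V_q\rangle-M_qQ=\mathbb E\langle U_q+V_q^\circ,\ V_q-V_q^\circ\rangle .$$

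Let $A^2=\mathbb E\langle U,RU\rangle$, which is finite by (2). Then $\mathbb E\|U\|^2\le\kappa A^2$. Summing over $q$ gives

$$|A^2-MQ|\le\big(\sqrt\kappa A+\sqrt{MQ}\big)\Big(2\sum_qH_q(\mu)\Big)^{1/2}.$$

Divide by $A+\sqrt{MQ}$ and use (2). ∎

**Lemma 4 (Production).** If $u>0$ and $N\ge CM$, then for almost every $X$,

$$\mathcal E(X)\le C\,\frac{M\log M}{u}\,\big(\ell_c+\ell(X)\big).$$

*Proof.* See Appendix A. ∎

**Proposition 2.** Let $\eta=\kappa KM\log M/(Nu)$. If $\eta\le c$, then DASF satisfies, for every $n$,

$$\frac1n\sum_{i<n}\big(\sqrt{\ell^i}-\sqrt{\ell_c}\big)^2\le C\eta\,\ell_c+\frac{4\kappa KH^0}{nN}.\tag{5}$$

*Proof.* The hypothesis implies $N\ge CM$. Let $S$ be the left side of (5). Sum Lemma 2 over $i<n$, and apply Lemmas 3 and 4 together with $\ell^i\le2\ell_c+2(\sqrt{\ell^i}-\sqrt{\ell_c})^2$. This yields

$$S\le\frac{2\kappa KH^0}{nN}+C\eta(\ell_c+S).$$

For $C\eta\le1/2$, the last term in $S$ can be absorbed on the left. ∎

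**Remark 2 (Tracking).** Stationarity can be relaxed as well. Keep $R$ and $\Sigma$ fixed, and let $X^\star$ be a martingale, independent of all other randomness, whose utility stays at least $u$. Suppose that its increments satisfy $\mathbb E[\Delta^TR\Delta\mid\text{past}]\preceq v\Sigma$. Apply the lemmas conditionally on its path. An increment translates $\pi$. By concavity of $\log\det$, it raises the expected relative entropy by at most $Q(N+Q)v/2$. Hence (5) holds with the additional term $2\kappa Kv$.

### E. Exactness of Twin DASF

**Proposition 3.** For every $N\ge M$, the law of $(X^i,Z^i)$ converges in total variation to $\pi\otimes\pi$, and (5) holds without the term $C\eta\ell_c$. If $Q=1$ and $N>M+1$, each iteration multiplies the $\chi^2$-divergence from $\pi\otimes\pi$ by at most

$$\Big(1-\frac{N-M-1}{2\kappa K(N-1)}\Big)^2.\tag{6}$$

*Proof.* Given $Z$, the sets $X+\mathcal S_q(Z)$ are parallel affine spaces, so conditioning on them introduces no Jacobian. By Lemma 1, the update is an exact draw from $\pi\otimes\pi$ conditioned on $Z$ and on that affine space.

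The transition operator $P$ is thus an average of orthogonal projections in $L^2(\pi\otimes\pi)$. As $\mathcal S_q(Z)$ contains all changes of block $q$,

$$\langle f,(I-P)f\rangle\ge\frac1{2K}\sum_q\Big(\mathbb E\operatorname{Var}(f\mid X_{-q},Z)+\mathbb E\operatorname{Var}(f\mid Z_{-q},X)\Big).\tag{7}$$

The density of $\pi\otimes\pi$ is positive, so (7) shows that only constants are fixed by $P$. Since $P$ is a positive semidefinite contraction, $P^if$ converges in $L^2$ to the mean of $f$. Approximating the initial density in $L^1$ by elements of $L^2$ gives convergence in total variation.

The proof of Lemma 2 applies with $\mathcal E=0$. By convexity, further conditioning on the other filter can only increase $H_q$. The joint relative entropy starts at $2H^0$, and therefore drops at each step by at least $\frac1{2K}\sum_q(H_q(\operatorname{law}X^i)+H_q(\operatorname{law}Z^i))$. The two marginals are equal by symmetry, so Lemma 3 gives the claimed form of (5).

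The rate (6) is proved in Appendix B. ∎

### F. Main Result

**Theorem 1 (Batch size and accuracy).** Under Assumptions 1–3, the following hold on every connected network.

**(a) Convergence.** If $N\ge C\kappa Kp$, then NS-DASF satisfies (3). The steady-state loss of DASF is at most $C\kappa Kp/N$.

**(b) Parity with a fusion center.** If $\eta=\kappa KM\log M/(Nu)\le c$, then the steady-state loss of DASF lies between $(1-C\sqrt\eta)\,\ell_c$ and $(1+C\sqrt\eta)\,\ell_c$.

**(c) Exactness.** For every $N\ge M$, the filter of twin DASF converges in total variation to the centralized estimator. Its expected loss tends to $M/(N+Q)$.

Parts (a) and (b) are sharp in the following sense, already for $Q=1$.

**(a′)** For all $\kappa,N\ge C$, there is a problem with $M=6$ and condition number at most $\kappa$ on which the steady-state loss of DASF is at least $c\min\{1,\kappa/N\}$.

**(b′)** For all $\kappa\ge C$ and $0<u\le1/2$, there is a problem with $M=5$ and these parameters on which the steady-state loss of DASF is at least $c\,\frac{\kappa}{Nu}\,\ell_c$, for every $N\ge\sqrt\kappa/u$.

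*Proof.* Part (a) is Proposition 1, together with $\ell\le(L-L^\star)/L^\star$ when $g=0$ and $\Sigma=I$. The loss bound is trivial for smaller $N$. Part (b) follows from (5) and Cauchy–Schwarz. Part (c) follows from Proposition 3, as $\ell$ is bounded. Parts (b′) and (a′) are Propositions 4 and 5 below. ∎

## V. Worst-Case Networks

Both examples have $Q=1$ and $g=0$. We identify $\mathbb R^2$ with $\mathbb C$, write $\mathrm j$ for the imaginary unit, and use a dot for the real inner product. Let $a,b,s\in\mathbb R^2$ and $n_0\in\mathbb R$ be independent standard Gaussians. For a small angle $\delta$, put

$$a'=a\cos\delta+b\sin\delta,\qquad b'=b\cos\delta-a\sin\delta .$$

Node 1 observes $a$, and node 2 observes the almost identical signal $a'$. Filters $x_1,x_2$ applied to them produce

$$x_1\cdot a+x_2\cdot a'=f\cdot a+w\cdot b=f'\cdot a'+w'\cdot b',$$

where

$$w=x_2\sin\delta=f'\sin\delta+w'\cos\delta,\qquad w'=-x_1\sin\delta=w\cos\delta-f\sin\delta.\tag{8}$$

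The direction of $w'$ changes only when node 1 updates. It is pulled towards the optimum at rate $\delta^2\asymp1/\kappa$. We show that the missing Jacobian adds a drift of first order in $\delta$.

**Proposition 4 (Two useful nodes).** Let $0<r\le1$, and consider

$$y_1=a,\qquad y_2=(a',s_1),\qquad d=r(b_1+a_2)+n_0 .$$

Then $\kappa=1/(1-\cos\delta)$ and $u=r^2/(1+r^2)$. If $\kappa\ge C$ and $Nu\ge\sqrt\kappa$, the steady-state loss of DASF is at least $c\kappa/(N^2u)$.

*Proof.* See Appendix C. ∎

For $u=1/2$ and $N=\lceil2\sqrt\kappa\rceil$, the loss stays above a constant however large $N$ is. The fusion center loses only $5/(N+1)$.

**Proposition 5 (One nearly useless node).** On the line network $1-2-3$, let $r=N^{-1/2}$ and

$$y_1=a,\qquad y_2=a',\qquad y_3=v=\big(\tfrac12a_2+\tfrac{\sqrt3}2s_1,\ s_2\big),\qquad d=b_1+rv_1+n_0 .$$

Then $\kappa\asymp\delta^{-2}$. If $r\le\delta\le c$, the steady-state loss of DASF is at least $c/(N\delta^2)$.

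*Proof.* See Appendix D. ∎

Choosing $\delta^2=C/\min\{\kappa,N\}$ gives Theorem 1(a′).

**Remark 3 (Node selection).** Discarding node 3 raises the optimal error by only $O(1/N)$, and leaves two nodes whose utility is bounded below. For $N\ge C\kappa$, Theorem 1(b) shows that this lowers the loss from order $\kappa/N$ to order $1/N$. Node selection, proposed in [1] to save energy, can therefore also improve accuracy by an unbounded factor.

## VI. Discussion

Compressing the signals with the filter being estimated has a statistical cost that analyses with exact statistics cannot see. In the worst case, DASF needs a batch size that grows with the condition number, whereas a fusion center needs one that grows only with the number of sensors. Compressing with a second filter removes this cost entirely.

Our results concern Gaussian Wiener filtering with independent batches and random updating order. Only Theorem 1(a) allows a regularizer. The thresholds are sharp in $N$, $\kappa$ and $u$ as worst-case statements at fixed dimensions, and we do not claim that the factors involving $K$ and $M$ are optimal. Non-Gaussian signals, cyclic updates and an exact algorithm for non-smooth costs remain open.

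## Appendix

### A. Proof of Lemma 4

Let $m$ be the number of local inputs, so that $2Q\le m\le M$. Put $\nu=M-m=\sum_{\mathcal B}(M_{\mathcal B}-Q)$. We may assume $\nu>0$, since otherwise $\mathcal E=0$.

*Reduction to one branch.* Let $\bar G_{\mathcal B}$ and $\bar\Phi$ be the branch matrices and the error covariance of the exact local solution. Let $\Gamma_{\mathcal B}$ be the diagonal block, for branch $\mathcal B$, of the inverse covariance of the local inputs. By Lemma 1,

$$\Gamma_{\mathcal B}^{-1/2}G_{\mathcal B}\bar\Phi^{-1/2}\overset{\rm law}=\Theta_{\mathcal B}+T,\qquad\Theta_{\mathcal B}=\Gamma_{\mathcal B}^{-1/2}\bar G_{\mathcal B}\bar\Phi^{-1/2}.$$

Here $T=\Xi W^{-1/2}$, where $\Xi$ is a standard Gaussian $Q\times Q$ matrix and $W$ is an independent standard Wishart matrix with $N-m+Q$ degrees of freedom. The density of $T$ is proportional to $\det(I+T^TT)^{-(N-m+2Q)/2}$. Each entry is distributed as a standard Gaussian divided by an independent $\chi_{N-m+1}$.

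Hölder's inequality with weights $(M_{\mathcal B}-Q)/\nu$ gives $\mathcal E(X)\le\max_{\mathcal B}\varphi(\Theta_{\mathcal B})$, where

$$\varphi(\Theta)=\log\mathbb E|\det(\Theta+T)|^\nu-\nu\,\mathbb E\log|\det(\Theta+T)|.$$

We claim that, with $t$ the smallest singular value of $\Theta$,

$$\varphi(\Theta)\le CM\log\Big(1+\frac{M}{1+Nt^2}\Big).\tag{9}$$

By orthogonal invariance, take $\Theta=\operatorname{diag}(t_j)$ with $t_j\ge t$. Put $\Lambda=\operatorname{diag}(t_j^2+1/N)^{1/2}$ and $Y=(\Theta+T)\Lambda^{-1}$. Replacing $\Theta+T$ by $Y$ does not change $\varphi$.

*The moment.* Let $k=2MQ$. For $N\ge CM$, the even moments of $T_{ij}$ up to order $k$ are at most those of $\mathcal N(0,2/N)$, and the odd ones vanish. The Gaussian inequality $\|x+\sigma\mathcal N(0,1)\|_k^2\le x^2+k\sigma^2$ [20] and Minkowski's inequality bound the squared $L^k$ norm of each column length of $Y$ by $1+2kQ/(1+Nt^2)$. Hadamard's and Hölder's inequalities then give

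$$\log\mathbb E|\det Y|^\nu\le\frac{\nu Q}2\log\Big(1+\frac{2kQ}{1+Nt^2}\Big).$$

*The logarithm.* The matrix $\tilde T=\sqrt NT$ has density and fourth moment at most $C$. The determinant of $Y$ is a polynomial of degree $Q$ in $\tilde T$. Its coefficient at the monomial $\prod_{j:Nt_j^2<1}\tilde T_{jj}$ is at least $2^{-Q/2}$, so its maximum modulus on the unit ball is at least $c$.

By the Remez inequality [21], a polynomial of degree $Q$ on a ball in $\mathbb R^{Q^2}$ is below $\epsilon$ times its maximum modulus on a fraction at most $4Q^2\epsilon^{1/Q}$ of the ball. For every radius $\varrho\ge1$, it follows that

$$\mathbb P(|\det Y|\le\epsilon)\le C\varrho^{-4}+C\varrho^{Q^2}\epsilon^{1/Q}.$$

Taking $\varrho$ to be a small negative power of $\epsilon$ shows that the negative part of $\log|\det Y|$ has second moment at most $C$.

Suppose that $Nt^2\ge1$. On the symmetric event $\|T\|_F\le t/2$,

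$$\log|\det Y|\ge\operatorname{tr}(T\Theta^{-1})-C\|T\|_F^2/t^2-C/(Nt^2),$$

and the trace has mean zero. The complementary event has probability at most $C/(Nt^2)^2$. By Cauchy–Schwarz, it contributes at least $-C/(Nt^2)$. In all cases, therefore, $\mathbb E\log|\det Y|\ge-C/(1+Nt^2)$. This proves (9).

*The role of the utility.* Take $\Sigma=I$. Imposing $G_{\mathcal B}=0$ raises the local error covariance to $\bar\Phi+\bar G_{\mathcal B}^T\Gamma_{\mathcal B}^{-1}\bar G_{\mathcal B}$. This dominates $\Sigma_{-k}\succeq I/(1-u)$ for any node $k\in\mathcal B$.

If $\ell(X)\le u/(2Q)$, then $\bar\Phi\preceq\Phi(X)\preceq I/(1-u/2)$. Consequently

$$\Theta_{\mathcal B}^T\Theta_{\mathcal B}\succeq\frac{\bar\Phi^{-1}}{1-u}-I\succeq\frac u2I,$$

and (9) gives $\mathcal E(X)\le CM^2/(Nu)$. Otherwise, (9) gives $\mathcal E(X)\le CM\log M\le CM\log M\cdot2Q\ell(X)/u$. Both cases imply the lemma. ∎

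### B. Proof of the Rate (6)

Take $\Sigma=1$. Given $\Omega$, the filter $X$ is Gaussian. In whitened coordinates, let $P_q$ be the orthogonal projector onto the changes of block $q$. Then $\sum_qP_q=R^{1/2}D^{-1}R^{1/2}\succeq I/\kappa$.

On the $k$-th Wiener chaos, conditioning on $X_{-q}$ acts as $(I-P_q)^{\otimes k}$ [20]. This operator is at most $(I-P_q)\otimes I^{\otimes(k-1)}$. We obtain the known Gaussian inequality [22], which after averaging over $\Omega$ reads

$$\mathbb E\operatorname{Var}(f\mid\Omega)\le\kappa\sum_q\mathbb E\operatorname{Var}(f\mid X_{-q},\Omega)\le\kappa\sum_q\mathbb E\operatorname{Var}(f\mid X_{-q}).$$

Now consider the reversible chain $\Omega\to X\to\Omega'$, whose operator $\mathcal T$ is positive semidefinite. With independent chi-square variables,

$$\frac1{\Omega'}=\frac{1+\chi^2_M/\Omega}{\chi^2_{N+1}} .$$

So $\mathcal T$ contracts Lipschitz constants in the variable $1/\Omega$ by the factor $\varrho=M/(N-1)$. Also $\mathbb E[1/\Omega]=1/(N-M-1)$ is finite.

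For a bounded, centered Lipschitz function $h$, it follows that $\langle h,\mathcal T^kh\rangle=O(\varrho^k)$. Its spectral measure is thus supported in $[0,\varrho]$. Such functions are dense among the centered ones, so $\mathcal T$ has norm at most $\varrho$ on centered functions. Equivalently, $\operatorname{Var}\mathbb E[f\mid\Omega]\le\varrho\operatorname{Var}f$. Therefore

$$(1-\varrho)\operatorname{Var}_\pi f\le\kappa\sum_q\mathbb E\operatorname{Var}(f\mid X_{-q}).$$

Tensorizing the variance and using (7) shows that $P$ has spectral gap at least $(1-\varrho)/(2\kappa K)$. As $P$ is positive semidefinite, (6) follows. ∎

### C. Proof of Proposition 4

For $Q=1$, Lemma 1 says that, in orthonormal coordinates, the new filter equals the exact local solution plus $\sigma T$. Here $\sigma^2$ is the mean squared error of that solution, and $T$ is an independent spherical Student vector. In our examples its coordinates have variance $N^{-1}(1+O(1/N))$, and $\mathbb E\|T\|^k=O(N^{-k/2})$ for $k\le6$.

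Fix a smooth $\pi$-periodic function $h\ge0$ that vanishes for $\pi/4\le|\beta|\le\pi/2$ and has $h'(0)=-1$. Fix also a sufficiently small constant $\tau_0>0$.

The optimal filter has $(f,w)=r(\mathrm j,1)$ and $(f',w')=re^{-\mathrm j\delta}(\mathrm j,1)$. Either node alone therefore leaves an error of $1+r^2$, which gives $u$. The eigenvalues of $R$ are $1$ and $1\pm\cos\delta$, which gives $\kappa$. Put $\epsilon^2=1/(Nr^2)$. The hypotheses imply $\epsilon^2\le\delta\le c$.

Let $z$ be the coefficient of $s_1$, and let $\beta=\arg w'+\delta$ modulo $\pi$. The excess error is at least $r^2\sin^2\beta$, so $\ell\ge\frac12r^2\sin^2\beta$.

*Two successive updates.* An update of node 2 preserves $\beta$. It produces $(f',w')=re^{\mathrm j(\beta-\delta)}(\gamma,\rho)$ and $z=r\zeta$, where

$$(\gamma,\rho,\zeta)=(\mathrm je^{-\mathrm j\beta},\cos\beta,0)+\sigma\xi,\qquad\sigma^2=1+r^2\sin^2\beta,\qquad\xi=T/r .$$

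By (8), the resulting pair $(w,z)$ is a real multiple of $(e^{\mathrm j\alpha}\cos\omega,\sin\omega)$, with

$$\alpha=\beta-\delta+\arg(\rho\cos\delta+\gamma\sin\delta),\qquad\tan\omega=\frac{\zeta}{|\rho\cos\delta+\gamma\sin\delta|}.$$

An update of node 1 preserves this line. It produces $(f,w)=re^{\mathrm j\alpha}(\tilde\gamma,\tilde\rho\cos\omega)$, where

$$(\tilde\gamma,\tilde\rho)=(\mathrm je^{-\mathrm j\alpha},\cos\alpha\cos\omega)+\tilde\sigma\tilde\xi,\qquad\tilde\sigma^2=1+r^2(1-\cos^2\alpha\cos^2\omega),$$

and $\tilde\xi=\tilde T/r$ comes from the new batch. After these two updates, $\beta$ has changed by

$$\Delta=\arg(\rho\cos\delta+\gamma\sin\delta)+\arg(\tilde\rho\cos\omega\cos\delta-\tilde\gamma\sin\delta).$$

*The drift.* Suppose that $|\beta|\le\pi/4$. Let $\mathcal G$ be the event $\|\xi\|,\|\tilde\xi\|\le\tau_0$, so that $\mathbb P(\mathcal G^c)=O(\epsilon^6)$. On $\mathcal G$ we have $\Delta=\delta\Psi$, where $\Psi$ is smooth in $(\delta,\beta,r,\xi,\tilde\xi)$ with bounded derivatives.

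Without noise, $\Psi$ vanishes both for $\delta=0$ and for $\beta=0$, and is hence $O(\delta|\beta|)$. At $\delta=\beta=0$, numbering the noise coordinates suitably,

$$\Psi=\frac{1+\xi_1}{1+\xi_2}-\frac{1+\tilde\sigma\tilde\xi_1}{(\cos\omega+\tilde\sigma\tilde\xi_2)\cos\omega},\qquad\tan\omega=\frac{\xi_3}{1+\xi_2}.$$

The pure squares in its Taylor expansion are $\xi_2^2-\tilde\xi_2^2-\xi_3^2$. Each square has mean $\epsilon^2(1+O(\epsilon^2))$ on $\mathcal G$. Linear terms and mixed products have mean zero there, by symmetry. Thus

$$\mathbb E[\Delta;\mathcal G]=-\delta\epsilon^2\big(1+O(\epsilon+\delta+|\beta|)\big)+O(\delta^2|\beta|),\qquad\mathbb E[\Delta^2;\mathcal G]=O(\delta^2\epsilon^2+\delta^4\beta^2).$$

Expanding $h$ and using $\epsilon^2\le\delta\le c$, we obtain

$$\mathcal D(\beta):=\mathbb Eh(\beta+\Delta)-h(\beta)\ge\tfrac12\delta\epsilon^2-C\delta^2|\sin\beta|.\tag{10}$$

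For $|\beta|>\pi/4$ we have $\mathcal D(\beta)\ge0$, so (10) holds for all $\beta$ after increasing $C$.

*Averaging.* Let $h_1(\alpha,\omega)$ be the expected value of $h(\beta)$ after an update of node 1. Under one iteration with a random node, the bounded function $h(\beta)+h_1(\alpha,\omega)$ has expected increment $\mathcal D(\beta)/2$. The time average of $\mathbb E\mathcal D(\beta^i)$ therefore tends to zero.

By (10), the time average of $\mathbb E|\sin\beta^i|$ is asymptotically at least $c\epsilon^2/\delta$. By Jensen's inequality, the steady-state loss is at least $cr^2\epsilon^4/\delta^2\ge c\kappa/(N^2u)$. ∎

### D. Proof of Proposition 5

Write the output as $f\cdot a+w\cdot b+z\cdot v$. The covariance of $(a,b,v)$ is well conditioned, so (8) gives $\kappa\asymp\delta^{-2}$. Let $\beta=\arg w'$ and $\psi=\arg z$, both modulo $\pi$. The optimum has $f=0$, $w=1$ and $z=r$. Hence $\ell\ge c\sin^2\beta$.

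A *cycle* runs from one update of node 2 to just before the next. Its law depends on the past only through $(\beta,\psi)$. Suppose that it starts with $|\beta|\le\pi/4$.

Let $\mathcal G$ be the event that all vectors $T$ in the cycle have norm at most $\tau_0$. Let $\tau$ be their largest norm plus $r+\delta|\beta|$. The length of a cycle is geometric, so

$$\mathbb P(\mathcal G^c)=O(r^4),\qquad\mathbb E\tau^2=O(r^2+\delta^2\beta^2).$$

We work on $\mathcal G$. The symbol $*$ denotes a linear function of the current $T$, with bounded coefficients determined by the past. Such terms have mean zero on $\mathcal G$. Write $w=\rho e^{\mathrm j\alpha}$ with $|\alpha|<\pi/2$, and put $(\hat f,\hat z)=(f,z)\cos\alpha/\rho$. By (8),

$$\beta=\alpha-\tan\delta\,\frac{\operatorname{Im}(\hat fe^{-\mathrm j\alpha})}{\cos\alpha}+O(\delta^2|\hat f|^2).\tag{11}$$

*Update of node 2.* Its inputs span $a'$, $e^{\mathrm j\beta}\cdot b'$ and $e^{\mathrm j\psi}\cdot v$. The exact local solution is linear in the target and smooth in $(\delta,\beta,\psi)$.

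For the target $b_1$, the coefficients $f$ and $z$ vanish if $\delta=0$ or $\beta=0$, so they are $O(\delta|\beta|)$. For the target $rv_1$ and $\delta=0$, direct projection gives $f=\mathrm jrS(\psi)/2$ and $z_1=r-rS(\psi)$, where

$$S(\psi)=\frac{\sin^2\psi}{\frac34\cos^2\psi+\sin^2\psi}.$$

After the update we thus have $|f|+|z|=O(\tau)$, $\alpha=\beta+O(\delta\tau)$ and $\rho=\cos\alpha+O(\delta+\tau)$. Up to errors $O(\delta|\beta|+\delta\tau+\tau^2)$,

$$\hat f=\tfrac{\mathrm j}2\,rS(\psi)+*,\qquad r-\hat z_1=rS(\psi)+*.\tag{12}$$

*Updates of nodes 1 and 3.* Both preserve $\alpha$. Node 1 regresses on $a$ and $e^{\mathrm j\alpha}\cdot b+\hat z\cdot v/\cos\alpha$, and preserves $\hat z$. Node 3 regresses on $v$ and $e^{\mathrm j\alpha}\cdot b+\hat f\cdot a/\cos\alpha$, and preserves $\hat f$.

As long as $|\hat f|+|\hat z|=O(\tau)$, both exact local solutions have $\rho=\cos\alpha+O(\tau^2)$. The two updates are then, respectively,

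$$\hat f\leftarrow\tfrac{\mathrm j}2(r-\hat z_1)+*+O(\tau^2),\qquad\hat z\leftarrow r-\tfrac12\operatorname{Im}\hat f+*+O(\tau^2).\tag{13}$$

Because of the factors $1/2$, induction shows that $|\hat f|+|\hat z|=O(\tau)$ throughout the cycle. For the same reason, the errors in (12) and (13) accumulate by at most a constant factor.

*The drift.* Let $J$ count the updates of node 3 in the cycle that are immediately followed by an update of node 1. Without noise and error terms, (12) and (13) end with $\hat f=4^{-J}\mathrm jrS(\psi)/2$.

The first update of the cycle does not change $\beta$. By (11) and $r\le\delta$, the change $\Delta$ of $\beta$ over the cycle therefore satisfies

$$\mathbb E[\Delta;\mathcal G]=c_0\,\delta rS(\psi)+O\big(\delta^2(r+|\beta|)\big),\qquad\mathbb E[\Delta^2;\mathcal G]=O\big(\delta^2(r+|\beta|)\big),$$

where $c_0=\frac12\mathbb E(1-4^{-J})>0$. In averaging the noise terms, we replaced $\alpha$ by the initial $\beta$ in (11), at a cost of $O(\delta^2\tau^2)$. With $\check h(\beta)=h(-\beta)$, it follows that

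$$\mathbb E\check h(\beta+\Delta)-\check h(\beta)\ge c_0\,\delta rS(\psi)-C\delta^2(r+|\sin\beta|).\tag{14}$$

As with (10), this extends to all $\beta$ because $\check h\ge0$.

*Averaging.* Let $\psi^+$ be the value of $\psi$ at the end of the cycle. With probability $1/9$, the update of node 2 is followed by a single update of node 3.

Suppose that $|\beta|\le\pi/4$ and $\delta|\beta|\le r$. With probability bounded below, that update of node 3 then has an exact solution with $z=O(r)$, and adds non-degenerate noise of scale $r$. Hence $\mathbb ES(\psi^+)\ge c_1$ for some constant $c_1>0$. For all states, consequently,

$$\mathbb ES(\psi^+)\ge c_1\big(1-2\delta|\sin\beta|/r\big).\tag{15}$$

Average (14) and (15) over the cycles. The left side of (14) telescopes. For $\delta\le c$, the average of $\mathbb E|\sin\beta|$ at the starts of cycles is thus asymptotically at least $cr/\delta$.

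An iteration starts a cycle with probability $1/3$, independently of the current filter, so the same bound holds for the average over all iterations. Jensen's inequality gives a steady-state loss of at least $cr^2/\delta^2=c/(N\delta^2)$. ∎
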